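# Random Walks from Stochastic Streams: Samples vs. Space on High-Degree Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crouch, McGregor, Valiant and Woodruff emulate a random walk from a stream of IID edges by waiting for an edge at the current vertex. On a $d$-regular graph with $n$ vertices and $m$ edges, $\ell$ steps cost $\ell m/d$ samples in expectation. We determine how much extra memory can save when the degree is large. Suppose that $s$ is superpolylogarithmic in $n$, $\ell\ge\ln^{10}s$, $n\ge 8d$ and $s^2\ell\le d^{1-\Omega(1)}$. Then the optimal number of samples for producing the endpoint of the walk, with $s$ bits and total variation error $\ln^{-3}s$, is
$$\frac{\ell m}{e\,d}\left(1+\frac{\pi^2/2+o(1)}{\ln^2 s}\right).$$
The lower bound holds for arbitrary algorithms. It comes from showing that, on dense graphs with hidden vertex classes, a small-space algorithm can do little besides move pebbles along sampled edges. The restriction on space is necessary: for $d=\Theta(n)$ and $\ell=n^{o(1)}$, we show that $n^{1/2+o(1)}$ bits reduce the cost to $O(n\log^2 n)$ samples.

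**Keywords and phrases** data streams, sample complexity, random walks, branching processes

## 1 Introduction

A system that monitors a large network often cannot query it, and sees only a succession of randomly drawn edges. Crouch, McGregor, Valiant and Woodruff [9] proposed measuring algorithms for such *stochastic streams* by their number of samples $t$ and their space $s$. Their graph algorithms are built on the *sampling walk* [9, Section 3.1], which waits for an edge at the current vertex and then crosses it.

The sampling walk discards almost every sample. This raises two questions:

1. Can an algorithm with more memory reach the end of a walk sooner?
2. How much memory does it take to save more than a constant factor?

We study both on regular graphs of large degree. The input is a stream of independent uniform edges of a simple $d$-regular graph on $[n]$, with $m=nd/2$ edges. The algorithm knows $n$, $d$, a length $\ell$ and a start vertex $v_0$, and it outputs a vertex. Its *error* is the worst-case total variation distance between this output and the endpoint of an $\ell$-step simple random walk from $v_0$. Our lower bounds allow a free clock, free randomness and unlimited computation.

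**Walks in Other Stream Models.** Das Sarma, Gollapudi and Panigrahy [10] save passes over a worst-case stream by joining short walks. Space lower bounds are known for one pass in worst-case order [15], for several passes over directed graphs [7], and for one pass in random order [3, 16]. These results do not determine the number of IID samples needed per step. To our knowledge, it was not known whether the sampling walk is optimal even up to a constant factor. Our hard graphs have components of constant diameter, so the obstacle is not the distance that the walk travels.

**Detecting vs. Following Hidden Structure.** Small-space algorithms cannot detect a hidden partition from a short IID stream [11, 17]. We borrow two tools from this area: level-two inequalities, as used in [12], and the summation of one-step divergences conditioned on the memory state, as in [14]. However, an algorithm that cannot detect a partition can still learn the classes of individual vertices by walking to them. Our main task is to limit the speed at which it does so, without losing a constant factor.

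The limiting speed is that of a branching process with selection. The $1/\ln^2$ correction for such processes was predicted by Brunet and Derrida [5] and proved for branching random walks by Bérard and Gouéré [4]. For the process that arises here we quote Aldous and Pitman [2] and Mallein and Ramassamy [18]. Our contribution is to show that this process governs every small-space algorithm.

**Our Results.** Fix $\gamma>0$. The first two theorems concern $n\to\infty$, with $nd$ even and
$$s\ge(\log n)^{\omega(1)},\qquad \ell\ge\ln^{10}s,\qquad s^2\ell\le d^{1-\gamma},\qquad n\ge 8d. \tag{1}$$

▶ **Theorem 1** (The trade-off). *Under (1), the least number of samples with which an $s$-bit algorithm achieves error $\ln^{-3}s$ is*
$$\frac{\ell m}{e\,d}\left(1+\frac{\pi^2/2+o(1)}{\ln^2 s}\right).$$

Thus in this range the sampling walk can be improved by a factor approaching $e$, and by no more. Allowing a large error does not change the leading constant.

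▶ **Theorem 2** (Large error). *For every $\alpha\in(0,1/e)$ there is a constant $C$ such that, under (1) with $n\ge Cd$ and $n$ large, every $s$-bit algorithm using at most $(1/e-\alpha)\ell m/d$ samples has error at least $1-\alpha$.*

▶ **Theorem 3** (Larger space). *Let $0<\delta<1$ and $S=\sqrt n\,\big(n\ell/(d\delta)\big)^2$. If $d/S$ exceeds a sufficiently large absolute constant, then error $\delta$ is achievable with $O(S\log n)$ bits and $O(n\log^2n)$ samples.*

For example, take $d=n/8$ and $\ln^{10}n\le\ell\le n^{o(1)}$. With $n^{0.49}$ bits the cost is $\Theta(n\ell)$ samples, and with $n^{0.51}$ bits it is $O(n\log^2 n)$.

Section 2 proves the upper bound in Theorem 1. Section 3 proves a general theorem about small-space algorithms, from which Section 4 derives the lower bounds. Section 5 proves Theorem 3.

## 2 A Faster Sampling Walk

### 2.1 Technique: Fronts

Let $N\ge2$ and $Np\le1$. An *$(N,p)$-front* is an evolving multiset of at most $N$ integers, called depths. In each step at most one member is *triggered*, and each member is triggered with probability $p$. A triggered member of depth $j$ remains and creates a child of depth $j+1$. If there are now $N+1$ members, the oldest of the shallowest members is deleted.

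Unless stated otherwise, the front starts from $\{0\}$. Let $H_j$ be the first time it contains depth $j$.

▶ **Fact 4** (Mallein and Ramassamy [18], refining Aldous and Pitman [2]). *Start from $N$ zeros. The maximum depth after $k$ triggerings, divided by $k$, converges almost surely to a constant $\mathrm{sp}(N)/N$. As $N\to\infty$,*
$$\mathrm{sp}(N)=e\left(1-\frac{\pi^2/2+o(1)}{\ln^2N}\right).$$

In [18] this process is the infinite-bin model whose moves are uniform on $\{1,\dots,N\}$.

Write $S\preceq F$ if, for every $j$, the multiset $F$ has at least as many members of depth at least $j$ as $S$ has.

▶ **Lemma 5.** *Let $S_\tau$ be a process of multisets of size at most $N$. Suppose that in each step at most one member is triggered, each with conditional probability at most $p$, after which any members may be deleted. If $S_0\preceq F_0$, the process can be coupled with an $(N,p)$-front $F_\tau$ so that $S_\tau\preceq F_\tau$ for all $\tau$.*

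**Proof.** Whenever the $i$th deepest member of $S_\tau$ is triggered, trigger the $i$th deepest member of $F_\tau$. Use the remaining probability to bring each triggering probability in $F_\tau$ up to $p$. Adding the children preserves the order. So do the deletions, because $F$ keeps its $N$ deepest members and $S$ keeps at most $N$. ◀

We need a finite-time version of Fact 4. The variance argument below follows Aldous [1].

▶ **Lemma 6.** *With $\Lambda=1+\ln N$,*
$$\frac{j}{\mathrm{sp}(N)}\le \mathbf E[pH_j]\le\frac{j}{\mathrm{sp}(N)}+\Lambda,\qquad \mathbf{Var}[pH_j]\le(2\Lambda+1)j.$$

**Proof.** Let $f^1_j$ and $f^N_j$ be the mean times to reach depth $j$ from one zero and from $N$ zeros. A front with maximum $i$ lies between $\{i\}$ and $N$ copies of $i$. By Lemma 5, $f^1$ is therefore subadditive and $f^N$ is superadditive. One member grows to $N$ members in expected time at most $\Lambda/p$, so
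$$f_j^N\le f_j^1\le f_j^N+\Lambda/p.$$

The hitting times are dominated by sums of $j$ geometric variables of mean $1/p$. Hence $\mathrm{sp}(N)\ge1$, and Fact 4 with uniform integrability gives $f_j^N/j\to1/(p\,\mathrm{sp}(N))$. Fekete's lemma now gives $f_j^N\le j/(p\,\mathrm{sp}(N))\le f_j^1$, which proves the first claim.

Let $f(S)$ be the mean time to reach depth $j$ from $S$. By the same bounds, $f(S)$ is within $\Lambda/p$ of $(j-\max S)/(p\,\mathrm{sp}(N))$. A front only increases in the order $\preceq$. So each step before $H_j$ lowers $f$ by an amount $\Delta_\tau\in[0,(2\Lambda+1)/p]$ whose conditional mean is $1$. Consequently
$$H_j-\mathbf E[H_j]=\sum_{\tau<H_j}(1-\Delta_\tau)$$
is a sum of martingale differences, each of conditional variance at most $(2\Lambda+1)/p$. Since $\mathbf E[H_j]\le j/p$, the variance bound follows. ◀

### 2.2 The Upper Bound

The algorithm keeps at most $N=\Theta(s/\log n)$ *pebbles*, in order of age. Each consists of a vertex and a depth. Initially there is one pebble, on $v_0$ with depth $0$. A sample is handled as follows.

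1. If neither endpoint is pebbled, ignore it.
2. If exactly one endpoint is pebbled, with depth $j$, pebble the other with depth $j+1$. If there are now $N+1$ pebbles, delete the oldest of the shallowest.
3. If both endpoints are pebbled, give up.

The output is the first vertex to receive depth $\ell$. If the algorithm gives up or runs out of samples, it outputs $v_0$.

**Proof of the upper bound in Theorem 1.** Put $\xi=\ln^{-5/2}s$ and $p=d/m$, and use
$$t=\big\lceil (1/\mathrm{sp}(N)+\xi)\,\ell/p\big\rceil$$
samples. Since $\ln N=(1+o(1))\ln s$, this is the claimed number.

Consider an ideal $(N,p)$-front in which each child is placed on an independent uniform neighbor of its parent's vertex. The genealogy is independent of these choices. Hence the first member of depth $\ell$ sits at the endpoint of an exact $\ell$-step walk. By Lemma 6 and Chebyshev's inequality, it appears by time $t$ except with probability $O(\ln N/(\xi^2\ell))=O(\ln^{-4}s)$.

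Suppose that the ideal process and the algorithm currently agree. In both, each move from a pebbled vertex to an unpebbled neighbor has probability $1/m$. The algorithm is idle with at least the ideal probability. The next steps can therefore be coupled to agree unless the ideal process moves between two pebbled vertices, which has probability at most $N^2/m$. Over the whole stream this adds error at most $tN^2/m\le s^2\ell/d\le d^{-\gamma}$. The total error is $o(\ln^{-3}s)$. ◀

## 3 Algorithms on Hidden Classes

A *blow-up* is a graph whose vertices are divided into $K$ nonempty independent sets, called classes, such that any two classes are either completely joined or not joined at all. Fix a $d$-regular blow-up on $n$ vertices. Let $\mu(i)$ be the fraction of vertices in class $i$, and define
$$\kappa=n/d,\qquad A(i,i')=\kappa\cdot\mathbf 1[i\text{ is joined to }i'],\qquad P(i,i')=A(i,i')\mu(i').$$
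The kernel $A$ is symmetric, and each of its rows has $\mu$-mean $1$. The class of a random walk is a Markov chain with matrix $P$ and stationary distribution $\mu$.

We hide the classes by choosing a labeling $x\in[K]^n$ uniformly among those with the prescribed class sizes and with $x_{v_0}=i_0$. Given $x$, a sample equals $\{u,v\}$ with probability $2A(x_u,x_v)/n^2$.

▶ **Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $0<\delta<1/2$ and*
$$B=s+(K+3)\ln(n+1),\qquad N=\lceil384\kappa^2B/\delta^2\rceil,\qquad 1\le t\le c\left(\frac{\delta n}{\kappa N\ln n}\right)^2.$$
*Suppose that an $(N,2/n)$-front exceeds depth $J$ within $t$ steps with probability at most $\delta$. Then, for every algorithm with $s$ bits and $t$ samples, the distribution of the class of its output is within total variation distance $3\delta$ of a convex combination of*
$$\mu,\quad P^0(i_0,\cdot),\quad\dots,\quad P^J(i_0,\cdot).$$

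In words, as far as classes are concerned, the algorithm can guess a vertex or take a walk that $N$ pebbles could have completed. The proof finds these pebbles inside the algorithm's memory.

### 3.1 Technique: Exposed Vertices

Put $\epsilon=\delta/(8\kappa)$. For a distribution $\nu$ on $[K]^n$, subscripts denote marginals. Call a vertex $v$ *exposed* if there is a set $S\not\ni v$ of at most two vertices such that
$$\|\nu_{S,v}-\nu_S\otimes\mu\|_1>\epsilon .$$

▶ **Lemma 8.** *Suppose that $\nu\le e^b\mu^{\otimes n}$ pointwise, where $b\ge2$. Then:*

1. *At most $6b/\epsilon^2$ vertices are exposed.*
2. $\sum_v \mathrm{KL}(\nu_v\|\mu)\le b$.
3. $\sum_{u<v}\big(\mathbf E_\nu[A(x_u,x_v)]-1\big)^2\le(e\kappa b)^2$.

**Proof.** For every ordering of the vertices, the chain rule gives
$$b\ge\mathrm{KL}(\nu\|\mu^{\otimes n})=\sum_v\mathbf E\,\mathrm{KL}\big(\text{law of }x_v\text{ given the earlier labels}\,\big\|\,\mu\big).$$
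By convexity, conditioning on fewer labels can only decrease a term. This proves (2). For (1), choose the ordering at random. With probability at least $1/3$, an exposed vertex comes after all of its witness set $S$. Its term is then at least $\epsilon^2/2$ by Pinsker's inequality.

For (3), let $z_{uv}=\mathbf E_\nu[A(x_u,x_v)]-1$ and
$$F=\sum_v\sum_{u<v}z_{uv}\big(A(x_u,x_v)-1\big).$$
We use the inequality $\|\sum_iD_i\|_b^2\le(b-1)\sum_i\|D_i\|_b^2$, valid for martingale differences $D_i$ and $b\ge2$ [19]. Under $\mu^{\otimes n}$, the inner sums in $F$ are martingale differences. Given $x_v$, each inner sum has independent centered terms bounded by $\kappa|z_{uv}|$. Two applications of the inequality give $\|F\|_{L^b(\mu^{\otimes n})}\le b\kappa\|z\|_2$. Therefore
$$\|z\|_2^2=\mathbf E_\nu[F]\le\big(\mathbf E_\nu|F|^b\big)^{1/b}\le e\,b\kappa\|z\|_2 .$$
◀

It suffices to prove Theorem 7 for deterministic algorithms, since the resulting convex combinations can be averaged over the coins. Let $M_\tau$ be the state after $\tau$ samples. Call a state at time $\tau$ *typical* if it has probability at least $2^{-s}n^{-2}$. At each time, the atypical states have total probability at most $n^{-2}$.

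Under $\mu^{\otimes n}$, the prescribed class sizes are the most likely ones, so they occur with probability at least $(n+1)^{-K}$. Given these sizes, $x_{v_0}=i_0$ has probability at least $1/n$. Hence the posterior $\nu$ of $x$ at a typical state satisfies $\nu\le e^B\mu^{\otimes n}$.

The *list* of a typical state is its set of exposed vertices. The list of any other state, including a state of probability zero, is empty. Let $L_\tau$ be the list of $M_\tau$. Lemma 8 gives $|L_\tau|\le N$. The bound on $t$ implies $N<n/2$ when $c$ is small. Initially all vertices other than $v_0$ are interchangeable, so $L_0\subseteq\{v_0\}$.

### 3.2 Tracing the Output

Consider the algorithm running on any sequence of vertex pairs. We trace its output backwards. If the output is not in $L_t$, the trace is dead from the start. Otherwise, a trace at $w\in L_{\tau+1}$ continues to time $\tau$ as follows.

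1. If $w\in L_\tau$, it stays at $w$.
2. If $w\notin L_\tau$ and sample $\tau+1$ is $\{u,w\}$ with $u\in L_\tau$, it *jumps* to $u$.
3. Otherwise it dies, and we call $w$ an *orphan* of this step.

Now start the algorithm in state $M$ at time $\tau$, and feed it independent *uniform pairs of distinct vertices* in place of edges. Each state keeps the list defined above. Let $\omega_\tau(M,w,j)$ be the probability that the trace survives back to time $\tau$ and arrives at $w$ after $j$ jumps. These weights sum to at most $1$, and they vanish unless $w$ is in the list $L$ of $M$. If $M'$ is the state that follows the uniform pair $a$, then for $w\in L$,
$$\omega_\tau(M,w,j)=\mathbf E_a\Big[\omega_{\tau+1}(M',w,j)+\sum_{v\notin L}\mathbf 1[a=\{w,v\}]\,\omega_{\tau+1}(M',v,j-1)\Big], \tag{2}$$
where weights with $j=-1$ are zero.

▶ **Lemma 9.** *Let $g:[K]\to[-1,1]$ satisfy $\mu(g)\le-\delta$ and $(P^jg)(i_0)\le0$ for all $j\le J$. On the real stream, the output vertex satisfies $\mathbf E[g(x_{\rm out})]\le2\delta$.*

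**Proof.** Along the real run, define
$$\Phi_\tau=\sum_{w,j}\omega_\tau(M_\tau,w,j)\,(P^jg)(x_w)\in[-1,1].$$
Let $\eta=\delta/4$ and $\phi(z)=z-\eta z^2$. We bound $\Phi$ at the two ends of the stream and show that $\mathbf E[\phi(\Phi_\tau)]$ barely increases in between.

**The Two Ends.** On uniform pairs, give a vertex of $L_\tau$ depth $j$ if a trace from it reaches time $0$ after $j$ jumps. A new depth is created only when the sample joins a listed vertex to an unlisted one. For each listed vertex this has probability at most $2/n$, and these events are disjoint. Lemma 5 therefore gives $\sum_{j>J}\omega_0(M_0,v_0,j)\le\delta$. Hence
$$\Phi_0\le\delta. \tag{3}$$

At the other end, $\Phi_t=g(x_{\rm out})\mathbf 1[{\rm out}\in L_t]$. If $M_t$ is typical and its output is unlisted, the conditional mean of $g(x_{\rm out})$ is at most $\mu(g)+\epsilon\le0$. Thus
$$\mathbf E[g(x_{\rm out})]\le\mathbf E[\Phi_t]+n^{-2}. \tag{4}$$

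For a single step, condition on a typical state $M_\tau=M$, with posterior $\nu$ and list $L$. Write $\Phi_{\tau+1}=U+W$, where $W$ is the contribution of the orphans. Let $r$ be their total weight. Since $|W|\le r$ and $|U|,|U+W|\le1$,
$$\phi(\Phi_{\tau+1})\le\phi(U)+W+2\eta r. \tag{5}$$

**Issue 1: Orphans.** Fix a possible sample $\{u,v\}$ with $v\notin L$. Together with $M$, it determines the orphans and their weights. Let $w$ be an orphan, so that $w$ is unexposed. For any $j$, the function $h=P^jg+2\eta$ satisfies $|h|\le2$ and $\mu(h)\le-\delta/2$. We claim that
$$\mathbf E_\nu[A(x_u,x_v)h(x_w)]\le0. \tag{6}$$

If $w\notin\{u,v\}$, then the left side is at most $\mu(h)\mathbf E_\nu[A(x_u,x_v)]+2\kappa\epsilon$, because $w$ is unexposed. Since $v$ is unexposed, $\mathbf E_\nu[A(x_u,x_v)]\ge1-\kappa\epsilon\ge1/2$. The bound is thus at most $-\delta/4+\delta/4=0$.

If $w\in\{u,v\}$, then both endpoints are unexposed, by the definition of an orphan. Hence $\|\nu_{u,v}-\mu\otimes\mu\|_1\le2\epsilon$, and the left side is at most $\mu(h)+4\kappa\epsilon\le0$. This proves (6).

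Summing (6) with the orphans' weights shows that samples with an endpoint outside $L$ contribute at most zero to the mean of $W+2\eta r$. The remaining samples have total probability at most $\kappa N^2/n^2$. So
$$\mathbf E[W+2\eta r\mid M]\le2\kappa N^2/n^2. \tag{7}$$

**Issue 2: Samples Are Not Uniform Pairs.** Condition further on the labels $x_L$. Except with conditional probability $n^{-2}$, their value has $\nu$-probability at least $K^{-N}n^{-2}$. The resulting posterior then satisfies $\nu'\le e^{B'}\mu^{\otimes n}$, where
$$B'=B+N\ln K+2\ln n=O(N\ln n).$$

Let $\zeta$ be the next sample, together with the label of its unlisted endpoint if exactly one endpoint is listed. Under our conditioning, $\Phi_\tau$ is a constant and $U$ is a function of $\zeta$.

Let $R$ be the real law of $\zeta$. Let $Q$ be the law in which the pair is uniform and the extra label, when needed, is drawn from $P(x_u,\cdot)$, where $u$ is the listed endpoint. Equation (2) says precisely that
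$$\mathbf E_Q[U]=\Phi_\tau.$$

We bound $\Delta^2=\sum_\zeta(\sqrt{R(\zeta)}-\sqrt{Q(\zeta)})^2$ by comparing both laws with $Q'=(1-1/n)Q$. In units of $2/n^2$, the masses are as follows.

| Outcome | $R$ | $Q'$ |
|---|---|---|
| $\{u,v\}$ with zero or two listed endpoints | $\mathbf E_{\nu'}[A(x_u,x_v)]$ | $1$ |
| $u\in L$, $v\notin L$, extra label $i$ | $A(x_u,i)\nu'_v(i)$ | $A(x_u,i)\mu(i)$ |

For the first row, use $(\sqrt y-1)^2\le(y-1)^2$ and Lemma 8(3). For the second, use $\sum_i(\sqrt{\nu'_v(i)}-\sqrt{\mu(i)})^2\le\mathrm{KL}(\nu'_v\|\mu)$ and Lemma 8(2). This gives
$$\sum_\zeta(\sqrt R-\sqrt{Q'})^2\le\frac2{n^2}\big((e\kappa B')^2+\kappa NB'\big).$$
Also $\sum_\zeta(\sqrt Q-\sqrt{Q'})^2\le n^{-2}$. Hence $\Delta^2=O((\kappa N\ln n/n)^2)$.

Put $\varsigma^2=\mathbf E_R[(U-\Phi_\tau)^2]$. The identity $R-Q=2\sqrt R(\sqrt R-\sqrt Q)-(\sqrt R-\sqrt Q)^2$ and the Cauchy–Schwarz inequality give
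$$|\mathbf E_R[U-\Phi_\tau]|=\Big|\sum_\zeta(R-Q)(U-\Phi_\tau)\Big|\le2\Delta\varsigma+2\Delta^2 .$$
The concavity of $\phi$ absorbs the term that is linear in $\Delta$:
$$\begin{aligned}\mathbf E_R[\phi(U)]-\phi(\Phi_\tau)&=(1-2\eta\Phi_\tau)\,\mathbf E_R[U-\Phi_\tau]-\eta\varsigma^2\\&\le4\Delta\varsigma+4\Delta^2-\eta\varsigma^2\ \le\ 8\Delta^2/\eta.\end{aligned} \tag{8}$$

**Summing the Steps.** The excluded states and values of $x_L$ contribute $O(n^{-2})$ per step, because $\phi$ is bounded on $[-1,1]$. By (5), (7) and (8),
$$\mathbf E[\phi(\Phi_t)]\le\phi(\Phi_0)+O\!\left(\frac{t\kappa^2N^2\ln^2n}{\delta n^2}\right)\le\phi(\Phi_0)+\frac\delta2$$
when $c$ is small enough. Finally, $z-\eta\le\phi(z)\le z$ on $[-1,1]$, and the bound on $t$ implies $n^{-2}\le\delta/4$. With (3) and (4), this gives $\mathbf E[g(x_{\rm out})]\le\delta+\delta/2+\eta+n^{-2}\le2\delta$. ◀

**Proof of Theorem 7.** Let $\mathcal C$ be the convex hull in the statement. For $f:[K]\to[0,1]$, put $m_f=\max_{\lambda\in\mathcal C}\lambda(f)$. By the minimax theorem, the distance from the law of $x_{\rm out}$ to $\mathcal C$ equals
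$$\max_f\big(\mathbf E[f(x_{\rm out})]-m_f\big).$$
If $m_f>1-\delta$, the difference is below $\delta$. Otherwise Lemma 9 applies to $g=f-m_f-\delta$ and bounds it by $3\delta$. ◀

## 4 The Lower Bounds

### 4.1 A Graph That Records the Length of a Walk

Fix a constant $D\ge1$. On each side of $K_{d,d}$, choose $D$ disjoint sets, called *gates* $1,\dots,D$, each of size $\lceil d/\sqrt\ell\rceil$. Each gate is a fraction $\beta=(1+o(1))/\sqrt\ell$ of its side.

Form a graph on pairs $(y,\sigma)$, where $y$ is a vertex of $K_{d,d}$ and $\sigma\in\{\pm1\}^D$. An edge $yy'$ joins $(y,\sigma)$ to $(y',\sigma)$, with one exception. If $y$ and $y'$ both lie in gate $i$, the $i$th sign is reversed along the edge. Add a separate copy of $K_{d,d}$, and call the whole graph the *core*.

The core is a $d$-regular blow-up on $n_0=(2^{D+1}+2)d$ vertices, with $K,\kappa=O(1)$. A class of the main component specifies a side, a gate or none, and $\sigma$. Let $v_0$ be a vertex of the main component that lies outside the gates and has all signs positive.

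▶ **Lemma 10.** *For each nonempty $I\subseteq[D]$ there is a function $\psi_I$ on the classes, with $|\psi_I|\le1$, $\psi_I(i_0)=1$ and $\mu(\psi_I)=0$, such that*
$$P\psi_I=\theta\psi_I,\qquad 1-\theta=(2|I|+o(1))/\ell.$$
*Moreover, after $j\le\ell$ steps from $v_0$, the mean of $\prod_{i\in I}\sigma_i$ is $e^{-2|I|j/\ell}+o(1)$, uniformly in $j$.*

**Proof.** Write $k=|I|$ and $\sigma_I=\prod_{i\in I}\sigma_i$. Let $\psi_I$ equal $\rho\sigma_I$ on the gates indexed by $I$, equal $\sigma_I$ on the rest of the main component, and vanish on the other component. The eigenvalue equations are
$$\theta=1-k\beta(1-\rho),\qquad \theta\rho=\theta-2\beta\rho.$$
They hold if $\rho=\theta/(\theta+2\beta)$ and $(1-\theta)(\theta+2\beta)=2k\beta^2$. By the intermediate value theorem, the last equation has a root in $[1-2k\beta^2,1]$. This root has the stated asymptotics, and $1-o(1)\le\rho\le1$. The mean of $\psi_I$ after $j$ steps is $\theta^j$, which gives the final claim. ◀

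### 4.2 Proofs of Theorems 1 and 2

Let $\delta=\ln^{-3}s$ and $\xi=\ln^{-5/2}s$. Consider an $s$-bit algorithm with $t=um/d$ samples. We may assume that $u\le\ell$.

Suppose that $n\ge n_0+2d$, which holds for $D=1$ by (1). Hide the classes of the core as in Section 3, and put a fixed $d$-regular graph on the other $n-n_0$ vertices.

We convert the algorithm into one that reads only core edges. Before each core edge, the new algorithm generates the appropriate geometric number of edges of the fixed graph. It stores the simulated clock, so it uses $s+O(\log n)$ bits. It replaces any output outside the core by $v_0$.

The number of core edges among $t$ samples is binomial with mean $un_0/2$. By Chebyshev's inequality,
$$t_0=\lceil(u+\xi\ell)n_0/2\rceil$$
core edges complete the simulation except with probability at most $\delta$.

Apply Theorem 7 to the core. Its parameter $N$ satisfies $s\le N=O(s\ln^6s)$. Its bound on $t_0$ holds because $t_0=O(\ell d)$ and $s^2\ell\le d^{1-\gamma}$. Set
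$$J=\lceil\mathrm{sp}(N)(u+3\xi\ell)\rceil. \tag{9}$$
With $p=2/n_0$, we have $pt_0\le u+2\xi\ell$ and $\mathbf E[pH_{J+1}]\ge u+3\xi\ell$. Lemma 6 gives
$$\Pr[H_{J+1}\le t_0]=O\big(\ln s/(\xi^2\ell)\big)\le\delta.$$
So the class of the output is within $3\delta$ of a mixture of $\mu$ and walks of length at most $J$.

**Proof of the lower bound in Theorem 1.** Take $D=1$, and suppose that the original algorithm has error at most $\delta$. Then $P^\ell(i_0,\cdot)$ is within $5\delta$ of the mixture.

No walk enters the second component of the core, whereas $\mu$ gives it mass $1/3$. Hence $\mu$ has weight at most $15\delta$ in the mixture. Comparing the means of $\psi_{\{1\}}$ gives
$$\theta^\ell\ge(1-15\delta)\theta^J-10\delta\ge\theta^J-25\delta.$$
If $J<\ell$, then $\theta^J-\theta^\ell\ge(\ell-J)(1-\theta)\theta^\ell=\Omega((\ell-J)/\ell)$. In all cases, therefore, $J\ge(1-O(\delta))\ell$. By (9),
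$$u\ge\ell/\mathrm{sp}(N)-O(\xi\ell).$$
Since $\ln N=(1+o(1))\ln s$ and $\xi=o(\ln^{-2}s)$, Fact 4 completes the proof. ◀

**Proof of Theorem 2.** If $u\le(1/e-\alpha)\ell$, then $J\le(1-\alpha)\ell$ for large $n$. Let $\bar\sigma$ be the average of the $D$ signs. Let $\mathcal E$ consist of the classes of the main component with $|\bar\sigma-e^{-2}|\le\alpha/10$.

By Lemma 10 with $|I|=1,2$, after $j\le\ell$ steps $\bar\sigma$ has mean $e^{-2j/\ell}+o(1)$ and variance at most $1/D+o(1)$. For $j\le J$, the mean is at least $e^{-2}+\alpha/4$. Under $\mu$ conditioned on the main component, the mean is $0$ and the variance is $1/D$.

Chebyshev's inequality now yields a number $\chi=O(1/(\alpha^2D))+o(1)$ such that the $\ell$-step walk ends in $\mathcal E$ with probability at least $1-\chi$, while the mixture gives $\mathcal E$ mass at most $\chi$. For some labeling, the original algorithm thus has error at least $1-2\chi-4\delta$. Choose $D$ large in terms of $\alpha$, and take $C=2^{D+1}+4$. ◀

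## 5 Beyond $\sqrt n$ Space

With about $\sqrt n$ stored vertices, collisions reveal how the distributions of short walks overlap, as in expansion testing [13]. We use collisions to join many short walks that are all generated at the same time. The second-moment calculation is of the kind used for particle approximations [6].

**Proof of Theorem 3.** In this section $P$ is the walk matrix on vertices, and $\kappa=n/d$. Let $h=\lceil\frac12\log_2n\rceil$ and $q=2^h$. If $\ell<h$, the sampling walk suffices. Otherwise write $\ell=\ell_0+h+2hr$ with $0\le\ell_0<2h$, and set $k=\lceil6\kappa^2\ell/\delta^2\rceil$.

A *cloud* at a vertex $z$ is obtained from a complete binary tree of height $h$. Place the root at $z$ and each child at an independent uniform neighbor of its parent. The cloud is the empirical distribution of the $q$ leaves.

Choose $z$ uniformly, and let $c^-,c^+$ be conditionally independent clouds at $z$. Since $P$ is symmetric,
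$$\mathbf E[n\,c^-(v)c^+(w)]=P^{2h}(v,w).$$

The algorithm walks $\ell_0$ steps from $v_0$ and grows a cloud $\lambda_0$ there. For each $i=1,\dots,r$, it grows $k$ independent pairs $(c^-_{i,a},c^+_{i,a})$. It then computes
$$Y_{i,a}=n\langle\lambda_{i-1},c^-_{i,a}\rangle,\qquad \lambda_i=\frac1k\sum_{a=1}^kY_{i,a}\,c^+_{i,a},\qquad Z_i=\|\lambda_i\|_1 .$$
It outputs a vertex drawn from $\lambda_r/Z_r$, or $v_0$ if $Z_r=0$.

**Error.** We have $\mathbf E[\lambda_r]=P^\ell(v_0,\cdot)$. Normalization moves $\lambda_r$ by $|Z_r-1|$ in $\ell_1$, so the error is at most $\frac12\mathbf E|Z_r-1|$.

Given their parents, the leaves of a cloud are independent, and each takes any value with probability at most $1/d$. Hence a cloud with any fixed root has expected squared $\ell_2$ norm at most $1/q+1/d$. By Cauchy–Schwarz, $\|\lambda_i\|_2^2\le Z_i\cdot\frac1k\sum_aY_{i,a}\|c^+_{i,a}\|_2^2$. Conditioning on the roots and the $Y_{i,a}$, we obtain
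$$\mathbf E\|\lambda_i\|_2^2\le(1/q+1/d)\,\mathbf E[Z_i^2].$$
This also holds for $i=0$.

Given $\lambda_{i-1}$, the variables $Y_{i,a}$ are independent with mean $Z_{i-1}$. Given also the parents of the leaves of $c^-_{i,a}$, the variable $Y_{i,a}$ has mean at most $\kappa Z_{i-1}$ and variance at most
$$\frac{n^2}{qd}\|\lambda_{i-1}\|_2^2\le\kappa q\|\lambda_{i-1}\|_2^2.$$
Thus $\mathbf E[Y_{i,a}^2]\le3\kappa^2\mathbf E[Z_{i-1}^2]$, and so $\mathbf E[Z_i^2]\le(1+3\kappa^2/k)\mathbf E[Z_{i-1}^2]$. It follows that $\mathbf{Var}[Z_r]\le e^{\delta^2/2}-1\le\delta^2$. The error is at most $\delta/2$.

**Samples and Space.** Grow all the trees together, one level per round. As in [9], orient each sampled edge at random. An arc $(v,w)$ answers one pending request for a neighbor of $v$. The answers are independent and uniform, because the assignment of arcs to requests depends only on their tails.

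A level has at most $(2rk+1)q=O(S)$ nodes, which is at most $d$. Given the previous level, they are independent, and each lands on a given vertex with probability at most $1/d$. The roots of the pairs are independent and uniform. Chernoff bounds show that, except with probability $O(n^{-2})$ per round, every vertex has $O(\log n)$ requests and $O(n\log n)$ samples answer all of them.

There are $\ell_0+h=O(\log n)$ rounds. The hypothesis implies $\delta\ge n^{-1/4}$, so the total failure probability is below $\delta/2$. The trees occupy $O(S\log n)$ bits. Each $\lambda_i$ is specified by $k$ rational coefficients with $O(r\log n)$ bits each, which fits within the same bound. ◀

## 6 Conclusions

In the range (1), the sampling walk of [9] is a factor of $e-o(1)$ from optimal, and the remaining dependence on space is that of a branching process with selection. Several questions remain.

1. (Low Degree) Our lower bounds assume $\ell<d$, so they concern streams shorter than $m$. What is the trade-off on bounded-degree graphs, where every edge is seen many times?
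2. (Irregular Graphs) Selecting the fastest pebbles favors vertices of high degree. Can this bias be removed, at no loss of speed, when the degrees are unknown?
3. (Long Walks) For $d=\Theta(n)$, the lower bound holds up to about $\sqrt{n/\ell}$ bits, while Theorem 3 uses about $\ell^2\sqrt n$ bits. What happens in between when $\ell$ is a power of $n$?
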